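# Certifying the Bias of Sequential Monte Carlo by Simulation: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential Monte Carlo (SMC) sampler with $N$ particles and $T$ steps returns a draw whose law generally differs from the target. The $L$-lag couplings of Biswas, Jacob and Vanetti bound this bias in total variation without requiring any constant of the model, but the bound can be of order $(T/N)^{1/2}$ when the bias is zero. We determine how far such bounds can be improved, for multinomial resampling and for procedures that access the mutation kernels only by simulation. For $N\ge T$, we construct a statistic that costs $O(R)$ runs of the sampler and whose expectation is at least the bias, for every model with positive bounded weights. If the expected future weight varies across states by at most a constant factor, that expectation exceeds the bias by $O((T/N)^{3/2}R^{-1/2})$. Conversely, for $N\ge T$ and $T$ above an absolute constant, we give a model satisfying this condition on which SMC is exact, yet every statistic with the same cost and validity has root mean square $\Omega((T/N)^{3/2}R^{-1/2})$. Our statistic attains this order.

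## 1 Introduction

Sequential Monte Carlo (SMC) algorithms are often used to produce a single approximate draw from a distribution $\pi$. Write $q$ for the law of that draw, $N$ for the number of particles and $T$ for the number of steps. Under regularity conditions the total variation distance $d_{\rm TV}(q,\pi)$ is $O(T/N)$; see Del Moral (2004) and Huggins and Roy (2019), and Agapiou et al. (2017) for importance sampling. Sharp first-order analyses appear in Del Moral et al. (2007) and Chan et al. (2014). Golowich et al. (2026) give guarantees under weaker conditions, together with lower bounds for the sampling problem. These guarantees involve quantities that a user can rarely evaluate, such as suprema of expected future weights.

Other methods estimate an upper bound by simulation. Grosse et al. (2016) and Cusumano-Towner and Mansinghka (2016, 2017) bound a symmetrized Kullback–Leibler divergence, given draws from the target or from a trusted reference sampler. Biswas et al. (2019, Section 4) need no such draws. They apply $L$-lag couplings to particle independent Metropolis–Hastings (PIMH), coupled as in Middleton et al. (2019), and obtain a bound that depends only on the law of the normalizing constant estimator. Deligiannidis et al. (2024) show that the underlying coupling is maximal from any pair of states. For importance sampling they bound its meeting time tails at order $N^{-1/2}$, while the bias has order $N^{-1}$. This leaves open how much of the gap is the price of a bound that holds for all models.

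We determine that price when $N\ge T$, resampling is multinomial, the kernels are available only through simulation, and the budget is that of $O(R)$ runs.

1. We construct a statistic whose expectation bounds the bias for all models with positive bounded weights. Under a standard bounded-ratio assumption, whose constant need not be known, it exceeds the bias in expectation by $O((T/N)^{3/2}R^{-1/2})$.
2. For $T$ above an absolute constant, we construct a model made of independent blocks on which $q=\pi$. There, every valid statistic has root mean square at least of order $(T/N)^{3/2}R^{-1/2}$, and ours has this order.

On that model the $L$-lag bound is at least of order $(T/N)^{1/2}$ for every lag. So with a bounded number of runs this rate can be cubed, and cannot be improved further in root mean square.

Section 2 gives the construction, the two theorems and the comparison with $L$-lag couplings. Section 3 discusses limitations. The proofs are in the appendix.

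## 2 Bias certificates

A *model* on a standard Borel space $\mathsf X$ consists of a distribution $M_1$, Markov kernels $M_2,\dots,M_T$, and bounded measurable weights $G_t:\mathsf X\to(0,\infty)$. Its target is the distribution on paths
$$\pi(dx)=\frac1Z\,M_1(dx_1)\prod_{t=2}^TM_t(x_{t-1},dx_t)\prod_{t=1}^TG_t(x_t).$$
The samplers of Del Moral et al. (2006) take this form when a state records two consecutive positions.

The SMC sampler starts from $\mu_1=M_1$. At time $t$ it draws $\xi_t^1,\dots,\xi_t^N$ independently from $\mu_t$ and sets
$$\eta_t=\frac1N\sum_{i=1}^N\delta_{\xi_t^i},\qquad \mu_{t+1}(f)=\frac{\eta_t(G_t\,M_{t+1}f)}{\eta_t(G_t)},\qquad \hat Z_t=\prod_{s\le t}\eta_s(G_s).$$
A draw from $\mu_{t+1}$ selects an ancestor and then applies $M_{t+1}$. Put $\hat Z_0=1$ and $\hat Z=\hat Z_T$. The output $\Xi$ is the ancestral path of a final particle selected with probability proportional to $G_T$, and $q$ is its law. We write $q_T$ and $\pi_T$ for the marginals at time $T$.

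A *conditional run* given a path $x$ follows the same recursion with $\xi_t^1=x_t$ for all $t$. Its expectation is denoted by $\mathbb E_x$. We use the following identity of Andrieu et al. (2010): for measurable $F\ge0$,
$$\mathbb E[\hat Z\,F(\Xi,\hat Z)]=Z\int\pi(dx)\,\mathbb E_x[F(x,\hat Z)].\tag{1}$$
In particular $\mathbb E\hat Z=Z$, and $r(x):=\mathbb E_x[Z/\hat Z]$ is a density of $q$ with respect to $\pi$; see also Huggins and Roy (2019). We write $\chi=\|r-1\|_{L^2(\pi)}$.

**Definition 2.1** (Certificate). A *procedure* is a randomized algorithm that knows $T$, $N$ and the weights, and returns a number $B\ge0$. It learns about the kernels through *queries*. A query is one draw from $M_1$, or from $M_t(x,\cdot)$ for an adaptively chosen $(t,x)$. A *certificate* is a procedure with $\mathbb EB\ge d_{\rm TV}(q,\pi)$ for every model.

One run of the sampler makes $NT$ queries. Averaging $1/\hat Z$ over conditional runs estimates $r(x)/Z$, as in Cusumano-Towner and Mansinghka (2017). However, the relative noise of one run is typically $(T/N)^{1/2}$, which is much larger than $r(x)-1$. Our first step removes this leading noise.

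Define the expected future weights by $H_T=G_T$ and $H_t=G_t\,M_{t+1}H_{t+1}$. In a conditional run, let $\eta_t^y=\eta_t+(\delta_y-\delta_{x_t})/N$ be the empirical measure with $x_t$ replaced by $y$. Set
$$a_t(y)=\frac{H_t(y)\{H_t(y)-H_t(x_t)\}}{\hat Z_{t-1}},\qquad p_t(y)=\mu_t(H_t)\,\eta_t(H_t)\,\eta_t^y(H_t).$$

**Proposition 2.2** (Bias identity). *For every model and every path $x$,*
$$r(x)-1=Z\,\mathbb E_x[D],\qquad\text{where}\quad D=\frac1N\sum_{t=1}^T\int\frac{a_t(y)}{p_t(y)}\,\mu_t(dy).\tag{2}$$

The functions $H_t$ are unknown, so we estimate them with small filters. For a distribution $\nu$, let $\hat H_t(\nu)$ be the normalizing constant estimate from an SMC run over times $t,\dots,T$, with initial law $\nu$ and only $T$ particles. It is positive and has mean $\nu(H_t)$. Every occurrence of $\hat H_t$ below denotes a new, independent filter.

Given a path $x$ and $R$ conditional runs, a *probe* selects one run and one time $t$ uniformly at random. Using the quantities of that run, it draws $y\sim\mu_t$ and generates
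$$A=\frac{\hat H_t(\delta_y)\{\hat H_t(\delta_y)-\hat H_t(\delta_{x_t})\}}{\hat Z_{t-1}},\qquad P_i=\hat H_t(\mu_t)\hat H_t(\eta_t)\hat H_t(\eta_t^y),$$
for as many indices $i$ as it needs. Given the run, $t$ and $y$, these variables are independent, with means $a_t(y)$ and $p_t(y)$. A probe returns one of
$$Y_0=\frac A{P_1},\qquad Y_\ell=A\Big(\frac2{u+v}-\frac1{2u}-\frac1{2v}\Big)\ \ (\ell\ge1),\qquad Y_+=\frac{|A|}u\Big|\frac vw-1\Big|.$$
In $Y_\ell$, the variables $u,v$ are averages of two disjoint groups of $2^{\ell-1}$ of the $P_i$. In $Y_+$, the variables $u,v,w$ are averages of three disjoint groups of $2^m$, with $m$ specified below.

The $Y_\ell$ are the antithetic multilevel differences of Blanchet and Glynn (2015), and we allocate samples to levels in the manner of Giles (2008). The term $Y_+$ covers the error from stopping at level $m$.

> **Algorithm 1: A certificate for $N\ge T$.**
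>
> **Input:** an integer $R\ge1$. Set $m=\lceil\log_2(RN/T)\rceil$.
>
> 1. Run the sampler once, obtaining $(\Xi,\hat Z)$.
> 2. Perform $R$ independent conditional runs given $x=\Xi$.
> 3. For $\ell=0,\dots,m$, let $\bar Y_\ell$ be the average of $Y_\ell$ over $n_\ell=\lceil2^{m-3\ell/2}\rceil$ probes. Obtain $Y_+$ from one more probe. All probes are independent given Steps 1 and 2.
> 4. With $\hat Z$ from Step 1, return
> $$B=\frac{T\hat Z}{2N}\Big(\Big|\sum_{\ell=0}^m\bar Y_\ell\Big|+Y_+\Big).$$

### 2.1 Main results

The following assumption is used for the accuracy of Algorithm 1, and not for its validity.

**Assumption 2.3** (Bounded future weights). For a constant $K$, we have $\sup H_t\le K\inf H_t$ for all $t$.

Conditions of this kind are common in the SMC literature (Del Moral, 2004; Chan et al., 2014). For example, if $G_t(x)\le K_1G_t(x')$ and $M_t(x,\cdot)\le K_2M_t(x',\cdot)$ for all $t,x,x'$, then the assumption holds with $K=K_1K_2$ for every $T$.

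**Theorem 2.4** (Upper bound). *Let $N\ge T$ and $R\ge1$.*

*(i) Algorithm 1 is a certificate. It makes at most $C_0RNT$ queries, where $C_0$ is an absolute constant.*

*(ii) Under Assumption 2.3, with $C$ depending only on $K$,*
$$\mathbb EB\le d_{\rm TV}(q,\pi)+\frac C{\sqrt R}\Big(\frac TN\Big)^{3/2},\qquad (\mathbb EB^2)^{1/2}\le C\chi+\frac C{\sqrt R}\Big(\frac TN\Big)^{3/2}.$$

The rate arises as follows. After multiplication by $Z$, each of the $T$ integrals in (2) fluctuates by $O((T/N)^{1/2})$. Hence $ZD$ fluctuates by $O((T/N)^{3/2})$. A probe at level zero estimates a random integral with noise of order one, at cost $O(T^2)$. The budget allows about $RN/T$ such probes, so their error has the same order as that of an average of $R$ copies of $ZD$.

For the converse, define
$$\Gamma(T,N,Q)=\min\Big(1,\frac TN\Big)\min\Big(1,\frac T{\sqrt Q}\Big).$$

**Theorem 2.5** (Lower bound). *There are absolute constants $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and $N\ge2$ there is a model $\mathcal M^\star$, satisfying Assumption 2.3 with $K=2$, on which $q=\pi$ and the following hold for every integer $Q\ge1$.*

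*(i) Suppose that a procedure makes at most $Q$ queries and satisfies $\mathbb EB\ge d_{\rm TV}(q_T,\pi_T)$ on all models with $K=4$. Then on $\mathcal M^\star$,*
$$(\mathbb EB^2)^{1/2}\ge c\,\Gamma(T,N,Q).$$

*(ii) Suppose that a procedure makes at most $Q$ queries in expectation on $\mathcal M^\star$, and satisfies $\mathbb P(B\ge d_{\rm TV}(q_T,\pi_T))\ge2/3$ on all models with $K=4$. Then on $\mathcal M^\star$,*
$$\mathbb P\big(B\ge c\,\Gamma(T,N,Q)\big)\ge1/2.$$

For $N\ge T$ and $Q$ of order $RNT$, the quantity $\Gamma$ has order $(T/N)^{3/2}R^{-1/2}$. Since $\chi=0$ on $\mathcal M^\star$, part (i) matches Theorem 2.4 in each of $T$, $N$ and $R$. It applies even to procedures that know $K$ and bound only the bias of the final particle. Part (ii) shows that confidence bounds face the same obstruction.

The proof hides an inherited binary type in the state, and gives one type an advantage of order $\epsilon$ per step. The target accumulates an advantage of order $\epsilon T$. Resampling reduces the diversity of types, so the sampler misses at least a constant times $\min(1,T/N)$ of this advantage. On the other hand, $Q$ queries cannot detect a value of $\epsilon$ well below $Q^{-1/2}$. This last step is a classical two-point argument (Chapman and Robbins, 1951). The type is concealed by a random partition, a device familiar from property testing (Goldreich and Ron, 2002).

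### 2.2 Stylized examples

#### 2.2.1 Importance sampling

For $T=1$ the sampler is self-normalized importance sampling followed by one resampling draw, and each small filter is a single weight evaluation. If the weight is bounded above and away from zero, Theorem 2.4 gives $\mathbb EB=d_{\rm TV}(q,\pi)+O(N^{-3/2})$ from $O(N)$ proposals. The expectation of the certificate thus recovers the $1/N$ term of the bias, including its constant.

#### 2.2.2 An exact sampler

The model $\mathcal M^\star$ has states $(z,\sigma)\in[0,1)\times\{0,1\}$ and $n=\lfloor T/2\rfloor$ blocks of two steps.

- The first step of a block draws a uniform label $z$ and a fair bit $\sigma$, independently of each other and of the past. Its weight is $2^\sigma$.
- The second step leaves the state unchanged. Its weight is $b^\sigma$, for some $b\in(1/2,1)$.

If $T$ is odd, the last step leaves the state unchanged and has weight one.

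The first weighting undersamples $\sigma=1$ and the second oversamples it. Lemma A.2 chooses $b=b(N)$ so that the two errors cancel exactly, while $2b$ stays away from one. The total weight of a block is therefore random although the sampler has no bias.

### 2.3 Choice of $N$ and $R$

For $N\ge T$, the additive term in Theorem 2.4 is $O(\varepsilon)$ once $RN^3\ge T^3/\varepsilon^2$. With $R=1$ this asks for $N$ of order $T\varepsilon^{-2/3}$. Averaging independent outputs of Algorithm 1 reduces their variance but leaves their mean unchanged. Increasing $R$ drives the mean to the true bias, under Assumption 2.3.

For $2\le N\le T$ and $T\ge T_0$, Theorem 2.5 shows that any certificate needs at least of order $T^2/\varepsilon^2$ queries to reach a small root mean square $\varepsilon$ on $\mathcal M^\star$. This holds even for $N=2$, when an exact draw costs $2T$ queries.

### 2.4 Comparison with $L$-lag couplings

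Let $\hat Z^{[j]}$ be the normalizing constant estimate held by a PIMH chain after $j$ iterations, starting from one SMC run. Let $\alpha(v)=\mathbb E[\min(1,\hat Z/v)]$. The bound of Biswas et al. (2019, Section 4) is
$$\mathsf b_L=\mathbb E\left[\frac{1-\alpha(\hat Z^{[L-1]})}{1-\{1-\alpha(\hat Z^{[L-1]})\}^L}\right].$$

**Proposition 2.6.** *There is an absolute constant $c>0$ such that, on $\mathcal M^\star$ with $T,N\ge2$, we have $\mathsf b_L\ge c\min(1,T/N)^{1/2}$ for every $L\ge1$.*

Making $\mathsf b_L$ smaller than a small $\varepsilon$ on these models therefore requires $N$ at least of order $T\varepsilon^{-2}$, compared with $T\varepsilon^{-2/3}$ for Algorithm 1. On the other hand, $\mathsf b_L$ requires only independent copies of $\hat Z$. Algorithm 1 must also restart the model from intermediate states.

## 3 Discussion

The lower bound concerns simulation access. It does not cover procedures that evaluate transition densities, or that rely on known invariance or mixing properties of the kernels. The upper bound requires $N\ge T$. For $N<T$ and a budget of $O(1)$ runs, the constant output $B=1$ matches Theorem 2.5 up to a constant factor. We do not know whether $\Gamma$ is attainable when $N\ll T$ and $Q\gg T^2$.

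As with $L$-lag couplings, validity is a statement about an expectation, so an empirical average can fall below the bias. That expectation may be infinite if the weights are not bounded away from zero. We have not optimized the constants or tested the algorithm numerically. Other resampling schemes would need a replacement for the exchangeability argument behind (2).

## A Proofs

Write $\rho=T/N$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The constants $c,C>0$ may change between occurrences. In Section A.3 they depend only on $K$ and on the order of the moment. Elsewhere they are absolute.

### A.1 Proof of Proposition 2.2

We use the usual interpolation between $1$ and $\hat Z/Z$ (Del Moral, 2004). Set $W_0=1$ and $W_t=\hat Z_{t-1}\eta_t(H_t)/Z$, so that $W_T=\hat Z/Z$. Since $\mu_1(H_1)=Z$ and $\eta_{t-1}(H_{t-1})=\eta_{t-1}(G_{t-1})\mu_t(H_t)$, we also have
$$W_{t-1}=\hat Z_{t-1}\,\mu_t(H_t)/Z.\tag{3}$$
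Therefore
$$\frac Z{\hat Z}-1=\sum_{t=1}^T\frac Z{\hat Z_{t-1}}\Big(\frac1{\eta_t(H_t)}-\frac1{\mu_t(H_t)}\Big).\tag{4}$$

In a conditional run, the fixed particle bounds $\hat Z_{t-1}$, $\eta_t(H_t)$ and $\mu_t(H_t)$ below by positive constants that depend on $x$. Also $H_t(y)/\eta_t^y(H_t)\le N$. All the terms in (2) and (4) are thus bounded.

Condition on the particles before time $t$, and draw $y\sim\mu_t$ independently of the particles at time $t$. The variables $y,\xi_t^2,\dots,\xi_t^N$ are i.i.d., so $H_t(y)/\eta_t^y(H_t)$ has mean one by exchangeability. The variable $H_t(y)/\mu_t(H_t)$ has mean one and is independent of $\eta_t$. Under this conditioning,
$$\mathbb E\Big[\frac1{\eta_t(H_t)}-\frac1{\mu_t(H_t)}\Big]=\mathbb E\Big[\frac{H_t(y)}{\mu_t(H_t)}\Big(\frac1{\eta_t(H_t)}-\frac1{\eta_t^y(H_t)}\Big)\Big]=\frac1N\,\mathbb E\Big[\frac{H_t(y)\{H_t(y)-H_t(x_t)\}}{p_t(y)}\Big].$$
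Taking expectations in (4) gives (2). ∎

### A.2 Proof of Theorem 2.4(i)

**Cost.** Steps 1 and 2 use at most $(R+1)NT$ queries. A small filter uses at most $T^2$, so a probe at level $\ell$ uses at most $C2^\ell T^2$. The probe for $Y_+$ uses at most $C2^mT^2$. Since
$$\sum_{\ell=0}^m n_\ell2^\ell\le\sum_{\ell=0}^m(2^{m-\ell/2}+2^\ell)\le C2^m\le 2CRN/T,$$
the total is at most $C_0RNT$.

**Validity.** Let $\mathcal G$ be generated by Steps 1 and 2, and let $\bar D$ be the average of $D$ over the $R$ conditional runs. For a generic probe write $a=a_t(y)$ and $p=p_t(y)$. Then
$$\bar D=\rho\,\mathbb E[a/p\mid\mathcal G].\tag{5}$$
We claim that
$$\mathbb E[B\mid\mathcal G]\ge\tfrac12\hat Z\,|\bar D|.\tag{6}$$

If $\mathbb E[|Y_0|\mid\mathcal G]=\infty$, then the sum of conditionally independent variables $\sum_\ell\bar Y_\ell$ is not conditionally integrable, and (6) holds. Otherwise, convexity shows that $|A|/u$ is conditionally integrable for every average $u$ of the $P_i$.

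In that case, let $\kappa$ be the mean of $1/u$ for an average of $2^m$ copies, given $\mathcal G$, the selected run, $t$ and $y$. The levels telescope:
$$\sum_{\ell=0}^m\mathbb E[\bar Y_\ell\mid\mathcal G]=\mathbb E[a\kappa\mid\mathcal G].\tag{7}$$
Jensen's inequality gives $\kappa\ge1/p$. In $Y_+$ the variables $A,u,v,w$ are conditionally independent, and $v/w$ has conditional mean $p\kappa$. Hence
$$\mathbb E[Y_+\mid\mathcal G]\ge\mathbb E\big[|a|\,\kappa(p\kappa-1)\mid\mathcal G\big]\ge\mathbb E\big[|a|(\kappa-1/p)\mid\mathcal G\big]\ge\big|\mathbb E[a\kappa-a/p\mid\mathcal G]\big|.\tag{8}$$
Combining (5), (7) and (8) with the triangle inequality proves (6).

Now condition on Step 1 alone. Jensen's inequality, (2) and (1) give
$$\mathbb EB\ge\frac12\,\mathbb E\Big[\frac{\hat Z}Z\,|r(\Xi)-1|\Big]=\frac12\int|r-1|\,d\pi=d_{\rm TV}(q,\pi).\qquad∎$$

### A.3 Proof of Theorem 2.4(ii)

**Lemma A.1.** *Consider an ordinary or conditional run with $N\ge T$ particles and at most $T$ steps. Let $f_s$ be deterministic positive functions with $\sup f_s\le K^2\inf f_s$. Let $V=\prod_{s\in I}\eta_s(f_s)/\mu_s(f_s)$ for a fixed set of times $I$. Then, for every $k\ge1$,*
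$$\|V-1\|_k+\|V^{-1}-1\|_k\le C\sqrt\rho.$$

*Proof.* The ratio $\zeta_s=\eta_s(f_s)/\mu_s(f_s)$ lies in $[K^{-2},K^2]$. Given the past, its mean is within $C/N$ of one and its variance is at most $C/N$. So the conditional mean of $\log\zeta_s$ is at most $C/N$ in absolute value.

Changing one particle changes $\log\zeta_s$ by at most $C/N$. A function $F$ of independent variables with coordinate differences at most $d_i$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le\exp(\lambda^2\sum_id_i^2/8)$ (McDiarmid, 1989). Applying this at each time in turn gives
$$\mathbb EV^\lambda\le\exp\{C(|\lambda|+\lambda^2)\rho\}\qquad\text{for all }\lambda\in\mathbb R.$$
Thus all moments of $V$ and $V^{-1}$ are bounded. Taking $\lambda=\pm\rho^{-1/2}$ gives $\|\log V\|_k\le C\sqrt\rho$. Conclude with $|V^{\pm1}-1|\le|\log V|(V+V^{-1})$ and the Cauchy–Schwarz inequality. ∎

Fix $x$. In the next two steps, norms are conditional on $\Xi=x$, and all bounds are uniform in $x$.

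**Fluctuations of $D$.** Call a positive random variable *near one* if it satisfies the conclusion of Lemma A.1. By Hölder's inequality, this property is preserved by products and quotients of a bounded number of variables.

Let $\gamma_t(f)=\mathbb E[f(X_t)\prod_{s<t}G_s(X_s)]$, where $X$ is the Markov chain with initial law $M_1$ and kernels $M_s$. For $i\in\{0,1,2\}$, put $f_t=(H_t)^i$, and $f_s=G_sM_{s+1}f_{s+1}$ for $s<t$. The ratio $f_s/H_s$ lies between the infimum and the supremum of $(H_t)^{i-1}$, so $\sup f_s\le K^2\inf f_s$. By telescoping,
$$\frac{\hat Z_{t-1}\,\mu_t((H_t)^i)}{\gamma_t((H_t)^i)}=\prod_{s<t}\frac{\eta_s(f_s)}{\mu_s(f_s)},$$
and this variable is near one. So is $\eta_t(H_t)/\mu_t(H_t)$.

Put $h_t=H_t\gamma_t(1)/Z$ and $e_t=\gamma_t(h_t^2)/\gamma_t(1)$. Since $\gamma_t(H_t)=Z$, we have $K^{-1}\le h_t\le K$. Taking quotients shows that $W_{t-1}$, $\mu_t(h_t)$, $\eta_t(h_t)$ and $\mu_t(h_t^2)/e_t$ are near one. By (3),
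$$ZD=\frac1N\sum_{t=1}^T\frac1{W_{t-1}}\int\frac{h_t(y)^2-h_t(y)h_t(x_t)}{\eta_t(h_t)\,\eta_t^y(h_t)}\,\mu_t(dy).$$
Uniformly in $y$, we have $|\eta_t^y(h_t)-\eta_t(h_t)|\le K/N\le K\sqrt\rho$. The $t$-th summand is therefore within $C\sqrt\rho$, in $L^2$, of the constant $e_t-h_t(x_t)$. So $ZD$ has standard deviation at most $C\rho^{3/2}$. By (2) and the independence of the runs,
$$\|Z\bar D-(r(x)-1)\|_2\le C\rho^{3/2}R^{-1/2}.\tag{9}$$

**Fluctuations of the probes.** Condition temporarily on $\mathcal G$, the selected run, $t$ and $y$. The ratio $\hat H_t(\nu)/\nu(H_t)$ equals $\prod_{s\ge t}\eta_s(H_s)/\mu_s(H_s)$, computed in the small filter. Lemma A.1, applied with $T$ particles, bounds all its positive and negative moments. The same then holds for $P_i/p$. Moreover $\|ZA/p\|_2\le C/W_{t-1}$, by (3) and Assumption 2.3.

If $u$ averages $j$ of the $P_i$, then $\|u/p-1\|_k\le Cj^{-1/2}$ by the Marcinkiewicz–Zygmund inequality, and $\|p/u\|_k\le C$ by convexity. We also have
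$$\frac2{u+v}-\frac1{2u}-\frac1{2v}=-\frac{(u-v)^2}{2uv(u+v)}.$$
Apply Hölder's inequality, and remove the temporary conditioning using $\|1/W_{t-1}\|_2\le C$. This gives
$$\|ZY_\ell\|_2\le C2^{-\ell},\qquad\|ZY_+\|_2\le C2^{-m/2}.\tag{10}$$
The probes are independent given $\mathcal G$, and $\sum_\ell4^{-\ell}/n_\ell\le C2^{-m}$. Together with (5), (7) and (8), this yields
$$\Big\|Z\rho\sum_\ell\bar Y_\ell-Z\bar D\Big\|_2\le C\rho\,2^{-m/2}\le C\rho^{3/2}R^{-1/2}.\tag{11}$$

**Conclusion.** Let $W=\hat Z/Z$ come from Step 1, and set $B_\infty=\frac12W|r(\Xi)-1|$. Steps 2 and 3 depend on Step 1 only through $\Xi$, and $\|W\|_2\le C$ by Lemma A.1. Hence (9), (10) and (11) give, unconditionally,
$$\|B-B_\infty\|_2\le C\rho^{3/2}R^{-1/2}.$$
By (1), we have $\mathbb EB_\infty=d_{\rm TV}(q,\pi)$ and
$$\mathbb EB_\infty^2=\frac14\int(r(x)-1)^2\,\mathbb E_x[\hat Z/Z]\,\pi(dx)\le C\chi^2,$$
where the last step uses Lemma A.1 again. Both claims follow. ∎

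### A.4 The exact model and its perturbations

For $g>0$, let $\phi_g(u)=gu/\{1+(g-1)u\}$. This is the probability of an event of probability $u$ after that event is given weight $g$. We have $\phi_g\circ\phi_{g'}=\phi_{gg'}$.

For $g\in[1/2,2]$, the map $\phi_g$ is 2-Lipschitz on $[0,1]$. Its second derivative is $-(g-1)$ times $2g/\{1+(g-1)u\}^3$, and the latter factor lies in $[1/2,8]$. So Taylor's formula gives, for any random $U\in[0,1]$,
$$\phi_g(\mathbb EU)-\mathbb E\phi_g(U)=(g-1)\,\omega\operatorname{Var}U\qquad\text{for some }\omega\in[1/4,4].\tag{12}$$

Consider one block of Section 2.2.2 with $b\in[1/2,1]$, but with bits drawn from Bernoulli$(p)$. Let $F$ and $F'$ be the fractions of particles with $\sigma=1$ at its two steps. Then $NF\sim{\rm Bin}(N,p)$ and, given $F$, $NF'\sim{\rm Bin}(N,\phi_2(F))$. A particle selected by weight at the end of the block has $\sigma=1$ with probability $\psi(p)=\mathbb E\phi_b(F')$. The target probability is $\phi_{2b}(p)$.

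**Lemma A.2.** *We always have $|\psi(p)-\phi_{2b}(p)|\le1/N$. For every $N\ge2$ there is $b\in(1/2,1)$ such that $\psi(1/2)=\phi_{2b}(1/2)$ and $\beta:=2b-1\ge1/129$. With this $b$, we have $q=\pi$ on $\mathcal M^\star$.*

*Proof.* Apply (12) to $F'$ given $F$, and then to $F$. For some $\omega_1,\omega_2\in[1/4,4]$,
$$N\{\psi(p)-\phi_{2b}(p)\}=(1-b)\,\omega_1\,\mathbb E[\phi_2(F)\{1-\phi_2(F)\}]-(2b-1)\,\omega_2\,p(1-p).$$
This is a difference of two numbers in $[0,1]$, which proves the first claim.

At $p=1/2$, the expectation is at least $\frac12\mathbb E[F(1-F)]\ge1/16$. The left side is continuous in $b$, positive at $b=1/2$ and negative at $b=1$, so it has a root. At a root, $\beta\ge(1-b)/64=(1-\beta)/128$, which gives $\beta\ge1/129$.

In $\mathcal M^\star$, the states drawn at the start of a block are independent of their ancestors. The blocks of $\Xi$ are therefore independent, and each is distributed as the output of a single block. Its label is uniform and independent of its bit, because labels do not affect weights. Its bit has the target law by the choice of $b$. ∎

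We fix this $b$ from now on. On $\mathcal M^\star$, each $H_t$ is proportional to $(2b)^\sigma$, $b^\sigma$ or $1$. So Assumption 2.3 holds with $K=2$.

Let $\theta:[0,1)\to\{0,1\}$ take each value on a set of measure $1/2$, and call $\theta(z)$ the *type* of $z$. For $0\le\epsilon\le1/(12T)$, define $\mathcal M_{\epsilon,\theta}$ by changing the first step of each block of $\mathcal M^\star$ in two ways.

- The label is still uniform in the first block. In each later block it is uniform among the labels with the same type as the previous label.
- Given the new label $z$, the bit is Bernoulli$(1/2+\epsilon\theta(z))$.

The type is constant along a path. The mean weight of a block is $1+\beta(1/2+\epsilon\theta)$, so the ratio between the two types is
$$\lambda=1+\frac{\beta\epsilon}{1+\beta/2},\qquad\text{with}\quad c\epsilon\le\lambda-1\le\epsilon\quad\text{and}\quad\lambda^n\le2.$$
Consequently Assumption 2.3 holds with $K=4$, and $\pi_T(\theta=1)=\phi_{\lambda^n}(1/2)$.

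**Lemma A.3.** *There is an absolute constant $T_0$ such that, for $T\ge T_0$ and $N\ge2$, the model $\mathcal M_{\epsilon,\theta}$ satisfies*
$$\pi_T(\theta=1)-q_T(\theta=1)\ge c\,\epsilon T\min(1,T/N).$$

*Proof.* Let $U_k$ be the weighted proportion of type one at the end of block $k$, with $U_0=1/2$. Then $q_T(\theta=1)=\mathbb EU_n$.

*One block.* Condition on the first $k$ blocks, and write $u=U_k$. The particles at the start of block $k+1$ are i.i.d. Their types are Bernoulli$(u)$ and their bits are Bernoulli$(p)$, where $p=1/2+\epsilon u$. Given its bit $\sigma$, a particle has type one with probability $u_\sigma$, where
$$u_1=\frac{u(1/2+\epsilon)}p,\qquad u_0=\frac{u(1/2-\epsilon)}{1-p},\qquad u_1-u_0=\frac{\epsilon\,u(1-u)}{p(1-p)}.$$
These formulas also give $u_\sigma(1-u_\sigma)\ge c\,u(1-u)$.

Let $\theta_i$ and $\sigma_i$ be the type and bit of particle $i$. Let $V_i$ be the total normalized weight of its children at the end of the block. Then
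$$\sum_iV_i=1,\qquad\sum_iV_i\sigma_i=\phi_b(F'),\qquad\sum_iV_i\theta_i=U_{k+1}.$$
Given the bits, the types are independent of each other and of $(V_i)$. The conditional mean and variance of $U_{k+1}$ are therefore
$$\bar u_k=u_0+(u_1-u_0)\psi(p),\qquad v_k=\mathbb E\sum_iV_i^2\,u_{\sigma_i}(1-u_{\sigma_i})+(u_1-u_0)^2\operatorname{Var}\phi_b(F').$$

Weighting the joint law of type and bit by $(2b)^\sigma$ shows that $\phi_\lambda(u)=u_0+(u_1-u_0)\phi_{2b}(p)$. Lemma A.2 then gives
$$|\bar u_k-\phi_\lambda(u)|\le6\epsilon\,u(1-u)/N.\tag{13}$$

For the variance, note first that $\sum_iV_i^2\ge1/N$. In the other direction, $V_i\le2O_i/N$, where $O_i$ is the number of children of particle $i$. Given the bits, $O_i$ is binomial with mean at most two, so $\mathbb E\sum_iV_i^2\le24/N$. The Lipschitz bounds give $\operatorname{Var}\phi_b(F')\le5/N$. Thus
$$c\,u(1-u)/N\le v_k\le C/N.\tag{14}$$

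*Both types persist initially.* We have $|\phi_\lambda(u)-u|\le\epsilon/4$, so (13) gives $|\bar u_k-U_k|\le\epsilon$. Splitting $U_k-1/2$ into its martingale part and its drift, and using (14),
$$\mathbb E(U_k-1/2)^2\le Ck/N+2k^2\epsilon^2.$$
Since $k\epsilon\le1/24$ for $k\le n$, there is an absolute $c_1>0$ such that
$$\mathbb E[U_k(1-U_k)]\ge1/8\qquad\text{for }0\le k\le\min(n,c_1N).\tag{15}$$

*Summing over blocks.* Put $\Phi_k=\phi_{\lambda^{n-k}}$, so that $\Phi_k=\Phi_{k+1}\circ\phi_\lambda$ and $\Phi_n$ is the identity. Telescoping, and then using (12), (13), (14) and the Lipschitz bound,
$$
\begin{aligned}
\pi_T(\theta=1)-q_T(\theta=1)&=\sum_{k=0}^{n-1}\mathbb E\big[\Phi_{k+1}(\phi_\lambda(U_k))-\Phi_{k+1}(U_{k+1})\big]\\
&\ge\sum_{k=0}^{n-1}\mathbb E\Big[\tfrac14(\lambda^{n-k-1}-1)\,v_k-2|\bar u_k-\phi_\lambda(U_k)|\Big]\\
&\ge\frac\epsilon N\sum_{k=0}^{n-1}\mathbb E[U_k(1-U_k)]\,\{c(n-k-1)-12\}.
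\end{aligned}
$$
Only a bounded number of terms in the last sum are negative, and each is at least $-3$. If $n$ exceeds an absolute constant, then (15) shows that every term with $k\le\min(n/2,c_1N)$ is at least $cn$. There are at least $c\min(n,N)$ such terms. The sum is thus at least $cn\min(n,N)-C$, which proves the lemma for $T_0$ large enough. ∎

### A.5 Proof of Theorem 2.5

Section A.4 shows that $\mathcal M^\star$ has $q=\pi$ and $K=2$. Set
$$\epsilon=\tfrac1{12}\min(T^{-1},Q^{-1/2}).$$
By Lemma A.3, every model $\mathcal M_{\epsilon,\theta}$ has $d_{\rm TV}(q_T,\pi_T)\ge\Delta_Q:=c\,\Gamma(T,N,Q)$.

The *transcript* of a procedure consists of its internal randomness and its first $Q$ queries and answers. Write $\mathbb P_{\epsilon,\theta}$ and $\mathbb P^\star$ for its laws on $\mathcal M_{\epsilon,\theta}$ and $\mathcal M^\star$. All these models have the same weights.

**Hiding the advantage.** Given the earlier transcript, the likelihood ratio of one answer between $\mathcal M_{\epsilon,\theta}$ and $\mathcal M_{0,\theta}$ has second moment at most $1+4\epsilon^2$. Therefore $\Lambda=d\mathbb P_{\epsilon,\theta}/d\mathbb P_{0,\theta}$ satisfies
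$$\mathbb E_{0,\theta}\Lambda^2\le e^{4\epsilon^2Q}\le e^{1/36},\qquad d_{\rm TV}(\mathbb P_{\epsilon,\theta},\mathbb P_{0,\theta})\le\tfrac12(e^{1/36}-1)^{1/2}\le\tfrac18.\tag{16}$$

**Hiding the type.** Divide $[0,1)$ into $J$ equal intervals. In each interval, let an independent fair coin decide whether $\theta=1$ on the left half or on the right half, with $\theta=0$ on the other half. Let $\mathbb P_J$ be the average of $\mathbb P_{0,\theta}$ over these coins.

A query that draws a new label selects its interval uniformly. Suppose that this interval contains no label submitted or returned so far, including the current input. Its coin is then independent of the transcript and of the type of the input, so the answer is uniform within the interval, as on $\mathcal M^\star$. The bit is fair and independent in both models. At most $2Q$ intervals are ever seen, so coupling the answers until an interval is repeated gives
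$$d_{\rm TV}(\mathbb P_J,\mathbb P^\star)\le2Q^2/J.\tag{17}$$
Each answer has density at most two relative to its law on $\mathcal M^\star$. Hence $d\mathbb P_J/d\mathbb P^\star\le2^Q$ for all $J$.

**Part (i).** Validity, the Cauchy–Schwarz inequality and (16) give, for every $\theta$,
$$\Delta_Q^2\le(\mathbb E_{0,\theta}[\Lambda B])^2\le2\,\mathbb E_{0,\theta}B^2.$$
So $\mathbb E_JB^2\ge\Delta_Q^2/2$ for every $J$. If $\mathbb E^\star B^2=\infty$, there is nothing to prove. Otherwise, the densities $d\mathbb P_J/d\mathbb P^\star$ are uniformly bounded and converge to one in probability by (17). Dominated convergence gives $\mathbb E^\star B^2\ge\Delta_Q^2/2$.

**Part (ii).** Repeat the construction with $24Q$ in place of $Q$. Let $E$ be the event that the procedure stops within $24Q$ queries and returns $B<\Delta_{24Q}$. Validity gives $\mathbb P_{\epsilon,\theta}(E)\le1/3$ for every $\theta$. Using (16) and (17), and letting $J\to\infty$, we obtain $\mathbb P^\star(E)\le1/3+1/8$.

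By Markov's inequality, the procedure exceeds $24Q$ queries on $\mathcal M^\star$ with probability at most $1/24$. So $B<\Delta_{24Q}$ has probability at most $1/2$ there. Finally, $\Delta_{24Q}\ge\Delta_Q/5$. ∎

### A.6 Proof of Proposition 2.6

PIMH always accepts a proposal with a larger normalizing constant estimate. Its current estimate is therefore at least that of the latest proposal, so $\hat Z^{[L-1]}$ stochastically dominates $\hat Z$. Since $1-\alpha$ is nondecreasing,
$$\mathsf b_L\ge\mathbb E[1-\alpha(\hat Z^{[L-1]})]\ge\mathbb E[(1-e^{-S})_+],\qquad S=\log(\hat Z/\hat Z'),$$
where $\hat Z'$ is an independent copy of $\hat Z$.

On $\mathcal M^\star$, the estimate $\hat Z$ is a product of $n$ independent copies of $V=(1+F)\{1+(b-1)F'\}\in[1/2,2]$. We have $\mathbb E[V\mid F]=1+\beta F$, so $\operatorname{Var}V\ge\beta^2/(4N)$. Binomial moment bounds and the Lipschitz property of $\phi_2$ give $\mathbb E(V-\mathbb EV)^4\le C/N^2$.

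The logarithm is bi-Lipschitz on $[1/2,2]$. Thus $S$ is a sum of $n$ independent symmetric variables, with $\mathbb ES^2\ge cn/N$ and $\mathbb ES^4\le Cn^2/N^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge c\sqrt{T/N})\ge c$, and the claim follows. ∎
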